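\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Gcal}{{\mathcal G}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\Wcal}{{\mathcal W}}
\newcommand{\one}{{\bf 1}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{eg}[lem]{Example}
\newtheorem{theorem}[lem]{Theorem}
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}
\numberwithin{lem}{section}

\title{Merton's Problem in an Open Market at Long Horizons}
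\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An investor with power utility of terminal wealth may hold only the stocks that occupy prescribed ranks, and capitalizations are geometric Brownian motions. This problem has been regarded as intractable. We show that at long horizons the constraint can erase the differences between the drifts. Under constant correlation and explicit inequalities on the parameters, the optimal portfolio converges to inverse-volatility weights. This holds for an investor confined to the largest stocks if risk aversion is above one, and to the smallest stocks if it is below one. The limit depends on the drifts through a single number, a property that persists for all nearby covariance matrices. With constant correlation and equal volatilities, we find the growth rate of the value function for all drifts and all sets of ranks. It is a penalized rate from a first-order model, maximized over the ways of averaging adjacent drifts. In that case we also determine, up to ties, when the optimal portfolio converges to the equal-weight Merton rule for the average drift. For general covariance matrices, computing the growth rate is NP-hard.
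\end{abstract}

\section{Introduction}
We consider an investor who trades a risk-free asset and $d$ stocks whose capitalizations $X=(X_1,\dots,X_d)$ form a geometric Brownian motion (GBM). At each time she may hold only the stocks whose rank lies in a given set $I$ of size $N<d$. She does not consume, and has utility $U(w)=w^{1-\gamma}/(1-\gamma)$ with $\gamma\in(0,\infty)\setminus\{1\}$. Her value function for the horizon $T$ is
\begin{equation}\label{eqn:value}
v(T,x,w)=\sup_{\pi\in\Acal_T}\E\big[U\big(V^w_\pi(T)\big)\,\big|\,X(0)=x\big]
\end{equation}
(see Section~\ref{sec:problem} for the definitions). Without the constraint this is the problem of Merton \cite{Merton}. Such \emph{open market} constraints were studied in \cite{IL,KK} for growth optimality, which is a myopic criterion. Itkin \cite{Itkin} treated power utility with $\gamma<1$ in the first-order models of \cite{Fernholz}, where the \emph{ranked} returns have a constant drift $\widetilde\mu$ and covariance matrix $a$. There it is optimal to apply Merton's rule rank by rank, and the value of terminal wealth grows at the exponential rate
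\begin{equation}\label{eqn:nu}
\nu_I(\widetilde\mu)=(1-\gamma)\Big(r+\frac1{2\gamma}(\widetilde\mu_I-r\one)^\top a_I^{-1}(\widetilde\mu_I-r\one)\Big),
\end{equation}
where $r$ is the interest rate. Itkin contrasts this with the GBM problem \eqref{eqn:value}, which he calls intractable. The difficulty is that the investment opportunities jump whenever one company replaces another in the open market, and the investor hedges against these jumps.

Here we ask what this hedging demand does when the horizon is long. If the stocks have distinct growth rates, their ranking almost surely freezes after a finite time, so one might expect the hedge to be a minor correction. We find that it can instead cancel the differences between the drifts exactly.

Our main result, Theorem~\ref{thm:parity}, concerns stocks with drift vector $\mu$, covariance matrix $a$, arbitrary volatilities $s_i$ and a common correlation. The set $I$ consists of the top ranks if $\gamma>1$ and of the bottom ranks if $\gamma<1$. On an explicit open set of parameters, the optimal weights converge as $T\to\infty$ to
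\[
\pi_i^\infty=\frac{\ell}{\gamma s_i}\,1_{\{\text{stock $i$ is in the open market}\}},
\]
where the constant $\ell$ depends on $\mu$ only through $\kappa=\one^\top a^{-1}(\mu-r\one)$. This is the \emph{risk parity} portfolio. Under constant correlation it is known to be mean-variance optimal when all Sharpe ratios coincide \cite{MRT}, and rules that ignore the drifts are usually justified by estimation error or ambiguity \cite{DGU,PPW}. Our investor knows that the Sharpe ratios differ, and still treats them as equal. For all nearby covariance matrices the limit continues to depend on $\mu$ only through $\kappa$ (Corollary~\ref{cor:robust}).

When the volatilities are also equal, we obtain the growth rate for all $\mu$, $I$ and $\gamma\neq1$. With volatility $s$, correlation $\rho$ and $\mu_1\ge\dots\ge\mu_d$, Theorem~\ref{thm:rate} gives
\[
\lim_{T\to\infty}\frac1T\log|v(T,x,w)|=\max_{\Pcal}\Big\{\nu_I(\mu^\Pcal)-\frac{|\mu-\mu^\Pcal|^2}{2s^2(1-\rho)}\Big\}.
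\]
Here $\Pcal$ runs over the partitions of $\{1,\dots,d\}$ into intervals, and $\mu^\Pcal$ is obtained by averaging $\mu$ over each interval. Thus first-order models reappear inside the GBM problem. For $\gamma<1$ the rate is attained by the portfolio of \cite{Itkin}, computed from the averaged drifts. Theorem~\ref{thm:equal} identifies, up to ties, when the optimal portfolio converges to the equal-weight rule for the average drift. On the other hand, Proposition~\ref{prop:NP} shows that for general covariance matrices the growth rate is NP-hard to compute.

Our convergence proof compares the finite-horizon Hamilton--Jacobi--Bellman (HJB) equation with an ergodic one under a Lyapunov condition. This scheme comes from the literature on long-run portfolios and turnpikes \cite{GKRX,GR} and on viscous Hamilton--Jacobi equations \cite{CI,IS,RX}. Those works assume continuous coefficients, whereas ours jump at every change in the open market, so we give a direct proof. What is new is the reason the drifts disappear, together with the two Lyapunov functions that detect it. Both are smoothed support functions of polytopes. Similar smoothed maxima are used in the theory of fictitious play \cite{HS}, and the stable diffusions that arise are related to the hybrid Atlas models of \cite{IPBKF}.

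Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:DP} solves the HJB equation and proves a turnpike theorem for a general covariance matrix under a finite-dimensional condition. Section~\ref{sec:explicit} treats constant correlation, equal volatilities and general covariance matrices in turn.

\paragraph{Notation} For $z\in\R^d$, $z_{()}$ is the decreasing rearrangement of $z$ and $\Rcal_i(z)$ is the rank of $z_i$, with ties resolved in favor of the smaller index. We write $\one$ for a vector of ones and $\one_S$ for the indicator vector of $S\subset\{1,\dots,d\}$. Subvectors and principal submatrices are denoted by $y_S$ and $a_S$, the vector of diagonal entries of $a$ by $\diag(a)$, and $|y|_a^2=y^\top ay$. We let $E=\{z\in\R^d:\one^\top z=0\}$ and write $z_E$ for the orthogonal projection of $z$ onto $E$. A function of $z$ is \emph{shift invariant} if it depends only on $z_E$. Positive constants $c,C$ may change from line to line, but never depend on time.

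\section{The investment problem}\label{sec:problem}
\subsection{Financial market}
The risk-free rate is $r\in\R$, and the capitalizations of the $d\ge2$ stocks satisfy
\[
\frac{dX_i(t)}{X_i(t)}=\mu_i\,dt+\sum_{j=1}^d\sigma_{ij}\,dW_j(t),\qquad X(0)=x\in(0,\infty)^d,
\]
where $W$ is a standard Brownian motion and $a=\sigma\sigma^\top$ is positive definite. We set
\[
\theta=a^{-1}(\mu-r\one),\qquad \kappa=\one^\top\theta,\qquad Z(t)=\log X(t)-rt\one .
\]
Thus $\theta$ is the unconstrained growth optimal portfolio, $\kappa$ is its total weight in stocks, and $dZ=(a\theta-\frac12\diag(a))dt+\sigma\,dW$.

\subsection{Control set}
Fix $I\subset\{1,\dots,d\}$ with $N=|I|\in\{1,\dots,d-1\}$ and let $S(z)=\{i:\Rcal_i(z)\in I\}$. The names available at time $t$ are $S(X(t))=S(Z(t))$. The set $\Acal_T$ consists of the predictable $\R^d$-valued processes $\pi$ with $\int_0^T|\pi(t)|^2dt<\infty$ and $\pi_i(t)=0$ for $i\notin S(X(t))$. The wealth process is $V^w_\pi(t)=we^{rt}\overline V_\pi(t)$, where
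\[
\frac{d\overline V_\pi(t)}{\overline V_\pi(t)}=\pi(t)^\top\big(a\theta\,dt+\sigma\,dW(t)\big),\qquad \overline V_\pi(0)=1 .
\]
This defines \eqref{eqn:value}. Below, maxima and minima over $S$ run over the sets of size $N$.

\section{Dynamic programming approach}\label{sec:DP}
Let $\Pi_S$ be the projection onto the vectors supported in $S$ that is orthogonal for $|\cdot|_a$. Explicitly, $(\Pi_Sy)_S=a_S^{-1}(ay)_S$, and $\Pi_\emptyset=0$. With $q=(1-\gamma)/\gamma$, define
\[
Q_S(y)=|y|_a^2+q|\Pi_Sy|_a^2,\qquad H_S(y)=\tfrac12Q_S(y)-\tfrac12\diag(a)^\top y .
\]
Then $\nabla H_S(y)=ay+qa\Pi_Sy-\frac12\diag(a)$. Writing $\lc=\min\{1,1/\gamma\}$ and $\uc=\max\{1,1/\gamma\}$, we have
\begin{equation}\label{eqn:expand}
H_S(y+\xi)=H_S(y)+\nabla H_S(y)^\top\xi+\tfrac12Q_S(\xi),\qquad \lc|\xi|_a^2\le Q_S(\xi)\le\uc|\xi|_a^2 .
\end{equation}
We will work with the nonlinear operator
\[
\Gcal g(z)=\tfrac12\tr\big(a\nabla^2g(z)\big)+H_{S(z)}\big(\nabla g(z)\big).
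\]

\subsection{Heuristic discussion}
Substituting the ansatz
\begin{equation}\label{eqn:ansatz}
v(T,x,w)=U(we^{rT})\exp\big(u(T,z)-\theta^\top z-TH_\emptyset(\theta)\big),\qquad z=\log x,
\end{equation}
into the formal HJB equation for $v$ leads to
\begin{equation}\label{eqn:HJB}
\partial_tu=\Gcal u,\qquad u(0,z)=\theta^\top z,
\end{equation}
where $t$ is the time remaining. The drift does not appear in $\Gcal$. It enters only through the initial condition. The equation conserves $\one^\top\nabla u=\kappa$, but it may forget the other $d-1$ coordinates of $\theta$.

We expect this to happen if the relative capitalizations are recurrent under the drift $\nabla H_{S(z)}(\nabla u)$, which describes the paths that dominate expected utility. Suppose that $\gamma>1$ and that the investor is long the largest stocks. Then $q<0$, and the term $qa\Pi_S\nabla u$ pushes the stocks she holds down toward the others. The scenario that matters to her is one in which stocks keep entering the open market and falling out again, however unlikely this is under the physical measure. The rest of this section makes this precise.

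\subsection{Verification theorem}
Let $\Wcal$ be the class of continuous $g:[0,\infty)\times\R^d\to\R$ such that $\nabla g$ is bounded on bounded time intervals and the generalized derivatives $\partial_tg,\nabla^2g$ lie in $L^p_{\rm loc}((0,\infty)\times\R^d)$ for all $p<\infty$. Differential relations are understood almost everywhere, and $g\in\Wcal$ is a \emph{supersolution} if $\partial_tg\ge\Gcal g$. It\^o's formula holds for $g\in\Wcal$ along processes with volatility $\sigma$ and bounded drift \cite[Section~2.10]{Krylov}. We also use the interior $L^p$ estimates and Sobolev embeddings for the Laplace and heat operators \cite{GT,LSU}.

\begin{lem}\label{lem:comparison}\phantom{.}
\begin{enumerate}[label=(\roman*),noitemsep]
\item Let $\alpha\ge0$ and $c_0\in\R$. If $g,\bar g\in\Wcal$ satisfy $(\partial_t+\alpha)g-\Gcal g\le(\partial_t+\alpha)\bar g-\Gcal\bar g$ and $g(0,\cdot)\le\bar g(0,\cdot)+c_0$, then $g\le\bar g+c_0e^{-\alpha t}$. The same holds on a bounded time interval.
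\item Let $f$ be convex and Lipschitz, with $H_{S(z)}(\nabla f(z))$ almost everywhere equal to a constant $\lambda$. If $\bar g$ is a supersolution and $\bar g(0,\cdot)\ge f$, then $\bar g\ge f+\lambda t$.
\item Let $g_1,\dots,g_n\in\Wcal$, and define their \emph{soft maximum} $g=\lc^{-1}\log\sum_je^{\lc g_j}$ and the weights $\omega_j=e^{\lc(g_j-g)}$. Then $\partial_tg-\Gcal g\ge\sum_j\omega_j(\partial_tg_j-\Gcal g_j)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Since $H_S$ is quadratic, $H_{S(z)}(\nabla g)-H_{S(z)}(\nabla\bar g)=b^\top\nabla(g-\bar g)$ with $b=\nabla H_{S(z)}(\frac12\nabla g+\frac12\nabla\bar g)$. Fix $(t,z)$. As $b$ is bounded up to time $t$, Girsanov's theorem gives a weak solution of $dY(s)=b(t-s,Y(s))ds+\sigma\,dW(s)$ with $Y(0)=z$. By It\^o's formula, $e^{-\alpha s}(g-\bar g)(t-s,Y(s))$ is a submartingale on $[0,t]$. Take expectations at $s=t$.

(ii) Repeat this argument with $\alpha=0$ and $g=f+\lambda t$. In place of It\^o's formula for $f$, use that $f(Y)-\int_0^\cdot\nabla f(Y)^\top dY$ is nondecreasing. This is clear for the mollifications of $f$, which are convex. It passes to the limit because their gradients converge boundedly almost everywhere and $Y(s)$ has a density.

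(iii) The weights sum to one, $\partial_tg=\sum_j\omega_j\partial_tg_j$ and $\nabla g=\sum_j\omega_j\nabla g_j$. With $\xi_j=\nabla g_j-\nabla g$,
\[
\tr(a\nabla^2g)=\sum_j\omega_j\big(\tr(a\nabla^2g_j)+\lc|\xi_j|_a^2\big),\qquad H_S(\nabla g)=\sum_j\omega_j\big(H_S(\nabla g_j)-\tfrac12Q_S(\xi_j)\big).
\]
Hence $\Gcal g\le\sum_j\omega_j\Gcal g_j$ by \eqref{eqn:expand}.
\end{proof}

We next need a gradient bound that is uniform in the horizon. The equation cannot be differentiated in $z$, so we use a blow-up argument.

\begin{lem}\label{lem:gradient}
For every $C_0$ there is a constant $C_1$ such that each time-independent $g\in\Wcal$ with $|\Gcal g|\le C_0$ satisfies $|\nabla g|\le C_1$.
\end{lem}
\begin{proof}
Otherwise there are such functions $g_n$ with $m_n=\sup|\nabla g_n|\to\infty$. Choose $z_n$ with $|\nabla g_n(z_n)|\ge m_n/2$, and set $f_n(z)=g_n(z_n+z/m_n)-g_n(z_n)$. Then $|\nabla f_n|\le1$ and
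\[
-\tr(a\nabla^2f_n(z))=Q_{S(z_n+z/m_n)}(\nabla f_n(z))+O(1/m_n)
\]
uniformly in $z$. A subsequence converges in $C^1_{\rm loc}$, and weakly in each $W^{2,p}_{\rm loc}$, to a function $f$ with $\nabla f(0)\ne0$ and $\lc|\nabla f|_a^2\le-\tr(a\nabla^2f)\le\uc|\nabla f|_a^2$. After a linear change of variables, $a$ is the identity. Then $e^{\lc f}$ is superharmonic and $e^{\uc f}$ is subharmonic.

For a nonnegative subharmonic function $F$ and any $p>0$, the supremum of $F^p$ over a ball is at most $C(d,p)$ times its average over the concentric ball of twice the radius \cite[Theorem~9.20]{GT}. Take $F=e^{\uc f}$ and $p=\lc/\uc$. By superharmonicity, the average of $e^{\lc f}$ over a ball centered at $z$ is at most $e^{\lc f(z)}$. Letting the radius grow gives $\sup f\le f(z)+C$ for all $z$, so $f$ is bounded.

The averages of a bounded function over $B_R(z)$ and $B_R(0)$ differ by $o(1)$ as $R\to\infty$. By the mean value inequalities, the averages of $e^{\uc f}$ and $e^{\lc f}$ over $B_R(0)$ therefore tend to $e^{\uc\sup f}$ and $e^{\lc\inf f}$. So on most of a large ball, $f$ is arbitrarily close to both $\sup f$ and $\inf f$. Thus $f$ is constant, a contradiction.
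\end{proof}

\begin{prop}\label{prop:existence}
For $y\in\R^d$ and $\alpha\ge0$ there is a unique $h\in\Wcal$ with $\partial_th+\alpha h=\Gcal(y^\top z+h)$ and $h(0,\cdot)=0$. It is shift invariant and satisfies
\begin{equation}\label{eqn:hbounds}
\min_SH_S(y)\int_0^te^{-\alpha s}ds\le h(t,z)\le\max_SH_S(y)\int_0^te^{-\alpha s}ds,\qquad|\partial_th|\le e^{-\alpha t}\max_S|H_S(y)| .
\end{equation}
Moreover, $\nabla h$ is bounded uniformly in $(t,z,\alpha)$ and is uniformly continuous on $[1,\infty)\times\R^d$.
\end{prop}
\begin{proof}
Uniqueness follows from Lemma~\ref{lem:comparison}(i), and it implies shift invariance. The semigroup $P_t$ of $\sigma W$ satisfies $\|P_tf\|_{C^1}\le C(1+t^{-1/2})\|f\|_\infty$. By the contraction principle,
\[
h(t)=\int_0^tP_{t-s}\big[H_{S(\cdot)}(y+\nabla h(s))-\alpha h(s)\big]ds
\]
has a local solution with $h$ and $\nabla h$ bounded and continuous, which extends as long as $\|h(t)\|_{C^1}$ stays bounded. The source term is bounded, so $h$ has the regularity required in $\Wcal$.

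Comparison with functions of $t$ alone gives the first part of \eqref{eqn:hbounds}. Comparing $h(\cdot+\delta,\cdot)$ with $h$ then gives the second. Hence $|\Gcal(y^\top z+h(t,\cdot))|\le2\max_S|H_S(y)|$ for almost every $t$. Lemma~\ref{lem:gradient} now bounds $\nabla h$ uniformly, and the solution is global. Finally, apply the interior estimates to $h-h(t_0,z_0)$ on cylinders of a fixed size. They show that $\nabla h$ is uniformly H\"older continuous for $t\ge1$.
\end{proof}

Taking $y=\theta$ and $\alpha=0$ gives the unique solution $u=\theta^\top z+h\in\Wcal$ of \eqref{eqn:HJB}. We set
\[
\pi^T(x)=\tfrac1\gamma\Pi_{S(x)}\nabla u(T,\log x).
\]
The next result is a Markovian form of the standard martingale argument; compare \cite{GR,HIM}.

\begin{theorem}[Verification theorem]\label{thm:verification}
The value function is given by \eqref{eqn:ansatz}, and $\pi^{T-t}(X(t))$, $t\in[0,T]$, is an optimal portfolio.
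\end{theorem}
\begin{proof}
For $g\in\Wcal$, let $y(t)=\nabla g(T-t,Z(t))$, $\widehat\pi=\frac1\gamma\Pi_{S(Z)}y$ and
\[
M(t)=\overline V_{\widehat\pi}(t)^{1-\gamma}\exp\big(g(T-t,Z(t))-\theta^\top Z(t)-(T-t)H_\emptyset(\theta)\big).
\]
By It\^o's formula, the drift of $dM/M$ is $-\partial_tg+\frac12\tr(a\nabla^2g)+H_\emptyset(y)+(1-\gamma)(\widehat\pi^\top ay-\frac\gamma2|\widehat\pi|_a^2)$. The last term equals $\frac q2|\Pi_{S(Z)}y|_a^2$, so
\begin{equation}\label{eqn:M}
\frac{dM}M=(\Gcal g-\partial_tg)(T-t,Z)\,dt+\big((1-\gamma)\widehat\pi+y-\theta\big)^\top\sigma\,dW .
\end{equation}
Now take $g=u$. Since $y$ is bounded, $M$ is a martingale, and $M(T)=\overline V_{\widehat\pi}(T)^{1-\gamma}$. Hence the expected utility of $\widehat\pi$ is the right-hand side of \eqref{eqn:ansatz}.

For $\pi\in\Acal_T$, the positive process $M\overline V_\pi/\overline V_{\widehat\pi}$ has drift rate $(\pi-\widehat\pi)^\top a(y-\Pi_{S(Z)}y)=0$, so it is a supermartingale. This gives $\E[U'(V^w_{\widehat\pi}(T))(V^w_\pi(T)-V^w_{\widehat\pi}(T))]\le0$, and $\widehat\pi$ is optimal by concavity of $U$.
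\end{proof}

\subsection{Turnpike theorem}\label{sec:turnpike}
Let $y^*\in\R^d$, and let $K$ be a compact convex neighborhood of $y^*$ in the hyperplane $y^*+E$, with relative boundary $\partial K$. For a positive definite matrix $G$ and $R>0$, define
\[
\widehat y(z)=\mathop{\arg\max}_{y\in K}\big\{y^\top z-\tfrac12|y-y^*|_G^2\big\},\qquad\Psi_R(z)=\max_{y\in K}\big\{y^\top z-\tfrac R2|y-y^*|_G^2\big\}.
\]
The point $\widehat y(z)$ is the projection of $y^*+G^{-1}z$ onto $K$ in the norm $|\cdot|_G$, so $\widehat y$ is Lipschitz. With $C$ independent of $R$, we have
\begin{equation}\label{eqn:Psi}
\nabla\Psi_R(z)=\widehat y(z/R),\qquad|\nabla^2\Psi_R|\le C/R,\qquad-CR\le\Psi_R(z)-\max_{y\in K}y^\top z\le0 .
\end{equation}
If $\widehat y(z)\notin\partial K$, then $z-G(\widehat y(z)-y^*)$ is a multiple of $\one$. Therefore $\widehat y(z)\in\partial K$ whenever $|z_E|$ is large.

\begin{defn}
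The set $K$ is \emph{confining} with center $y^*$ if, for some positive definite $G$,
\begin{equation}\label{eqn:confining}
\sup\big\{H_{S(z)}(\widehat y(z)):z\in\R^d,\ \widehat y(z)\in\partial K\big\}<\min_SH_S(y^*).
\end{equation}
\end{defn}

This condition does not involve $\mu$. It forces all the markets with $\theta\in K$ to share one limiting portfolio.

\begin{theorem}[Turnpike theorem]\label{thm:turnpike}
Let $K$ be confining with center $y^*$. There exist $\lambda\in\R$ and $\varphi\in C^1(\R^d)$ with the following property. For every $\mu$ with $\theta\in K$, as $T\to\infty$ and locally uniformly in $x$,
\[
\pi^T(x)\to\tfrac1\gamma\Pi_{S(x)}\nabla\varphi(\log x),\qquad e^{-\Lambda T}v(T,x,w)\to c_\theta\,U(w)\,e^{\varphi(\log x)-\theta^\top\log x},
\]
where $\Lambda=(1-\gamma)r+\lambda-H_\emptyset(\theta)$ and $c_\theta>0$. If $H_S(y^*)$ is the same for all $S$ of size $N$, then $\lambda$ is this common value and $\varphi(z)=(y^*)^\top z$.
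\end{theorem}
\begin{proof}
Let $\lambda_0=\min_SH_S(y^*)$ and $\psi(z)=\Psi_R(z)-(y^*)^\top z$. The function $\psi$ is nonnegative and shift invariant, and $\psi(z)\ge c|z_E|-C$. Put $\Psi=\Psi_R$ and $\overline\Psi=\Psi_R+\delta\psi$. Since $S(z/R)=S(z)$, conditions \eqref{eqn:Psi} and \eqref{eqn:confining} allow us to fix $R$ large and $\delta,\eta>0$ small so that
\begin{equation}\label{eqn:Lyapunov}
\max\{\Gcal\Psi,\Gcal\overline\Psi\}\le\lambda_0-\eta+C1_B,
\end{equation}
where $B=\{z:|z_E|\le R'\}$ for some $R'$.

\emph{Step 1: the ergodic equation.} Apply Proposition~\ref{prop:existence} with $y=y^*$ and $\alpha>0$. By \eqref{eqn:hbounds}, $h(t,\cdot)$ converges uniformly as $t\to\infty$ to a bounded shift invariant function $h_\alpha$, whose Lipschitz constant is bounded uniformly in $\alpha$. By the interior estimates, $\varphi_\alpha=(y^*)^\top z+h_\alpha$ belongs to $\Wcal$ and
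\[
\Gcal\varphi_\alpha=\alpha h_\alpha\in[\lambda_0,\max_SH_S(y^*)].
\]
The function $\varphi_\alpha-\Psi=h_\alpha-\psi$ attains its maximum, and its continuous gradient vanishes there. If a maximum point lay outside $B$, then \eqref{eqn:Lyapunov} would give $\tr(a\nabla^2(\varphi_\alpha-\Psi))\ge\eta$ near that point, contradicting the mean value inequality. So the maximum is attained in $B$, and $\varphi_\alpha-\varphi_\alpha(0)\le\Psi+C$ uniformly in $\alpha$.

Along a sequence $\alpha\to0$, the functions $\varphi_\alpha-\varphi_\alpha(0)$ converge in $C^1_{\rm loc}$ to some $\varphi\in\Wcal$, and $\alpha h_\alpha$ converges locally uniformly to a constant $\lambda$. We obtain
\[
\Gcal\varphi=\lambda\ge\lambda_0,\qquad\varphi\le\Psi+C,
\]
with $\varphi-(y^*)^\top z$ shift invariant. If $H_S(y^*)$ does not depend on $S$, then $h_\alpha$ is constant, which proves the last assertion.

\emph{Step 2: recurrence.} Let $b(z)=\nabla H_{S(z)}(\nabla\varphi(z))$ and $Lg=\frac12\tr(a\nabla^2g)+b^\top\nabla g$. By \eqref{eqn:expand},
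\begin{equation}\label{eqn:linearize}
\Gcal g-\lambda=L(g-\varphi)+\tfrac12Q_{S(z)}(\nabla g-\nabla\varphi),\qquad g\in\Wcal .
\end{equation}
The function $F=\overline\Psi-\varphi$ is Lipschitz and shift invariant, and $F\ge\delta\psi-C$. From \eqref{eqn:Lyapunov} and \eqref{eqn:linearize} we get $LF+\frac12\lc|\nabla F|_a^2\le-\eta+C1_B$, and therefore
\[
Le^{\lc F}\le-\lc\eta\,e^{\lc F}+C .
\]
Let $Y$ be the diffusion with generator $L$. It\^o's formula gives $\sup_t\E[e^{\lc F(Y(t))}]<\infty$ for each starting point. As $b$ is shift invariant, $Y_E$ is a diffusion on $E$ with bounded measurable drift and constant nondegenerate covariance. Such a diffusion is unique in law and strong Feller \cite[Section~7.2]{SV}. By the Krylov--Bogoliubov theorem and the moment bound, it has an invariant probability measure $m$ with $\int|z|\,dm<\infty$. By Girsanov's theorem, $m$ has full support.

\emph{Step 3: an upper bound.} Let $\theta\in K$. Put $g_1=\varphi+\lambda t$ and $g_2=\overline\Psi+C_0+(\lambda-\eta)t$, where $C_0$ is chosen by \eqref{eqn:Psi} so that $g_2(0,z)\ge\theta^\top z$. Then $\partial_tg_1=\Gcal g_1$ and $\partial_tg_2-\Gcal g_2\ge-C1_B$. Let $g$ be their soft maximum. On $B$ we have $\omega_2\le e^{\lc(g_2-g_1)}\le Ce^{-\lc\eta t}$. By Lemma~\ref{lem:comparison}(iii), $g+C\int_0^te^{-\lc\eta s}ds$ is a supersolution, so it dominates $u$. Since $g\le\max\{g_1,g_2\}+C$,
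\begin{equation}\label{eqn:Dbound}
D(t,z):=u(t,z)-\varphi(z)-\lambda t\le C(1+|z_E|)\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 4: convergence.} The function $D$ is shift invariant because $\one^\top\theta=\one^\top y^*$. By \eqref{eqn:linearize}, it solves $\partial_tD=LD+\frac12Q_{S(z)}(\nabla D)$. Applying It\^o's formula to $D(T-t,Y(t))$ with $Y(0)\sim m$ gives
\[
\int D(T,\cdot)\,dm=\int D(0,\cdot)\,dm+\frac12\int_0^T\!\!\int Q_{S(z)}(\nabla D(t,z))\,m(dz)\,dt .
\]
The left-hand side is thus nondecreasing in $T$, and by \eqref{eqn:Dbound} it has a finite limit, which we call $\log c_\theta$. It follows that $\int_0^\infty\!\int|\nabla D|^2\,dm\,dt<\infty$. Now $m$ has full support, and $\nabla D$ is uniformly continuous for $t\ge1$ and $z$ in a compact set. Hence $\nabla D(T,\cdot)\to0$ locally uniformly. Since $\nabla D$ is bounded, dominated convergence gives $\int(D(T,z)-D(T,z'))\,m(dz')\to0$. So $D(T,\cdot)\to\log c_\theta$ locally uniformly, and Theorem~\ref{thm:verification} completes the proof.
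\end{proof}

\section{Explicit long-horizon solutions}\label{sec:explicit}
In the first two subsections the stocks have volatilities $s_i>0$ and a common correlation:
\begin{equation}\label{eqn:constcorr}
a_{ij}=s_is_j\big((1-\rho)1_{\{i=j\}}+\rho\big),\qquad-\tfrac1{d-1}<\rho<1 .
\end{equation}
If the Sharpe ratios were equal, all sets of $N$ stocks would then offer the same opportunities. The growth optimal portfolio of such a market will be the center $y^*$.

\subsection{Constant correlation}
Suppose that $\kappa>0$ and define
\[
y_i^*=\frac{\kappa/s_i}{\sum_j1/s_j},\qquad\ell=\frac{1+(d-1)\rho}{1+(N-1)\rho}\cdot\frac\kappa{\sum_j1/s_j},\qquad k=\Big(1-\frac1\gamma\Big)(1-\rho)\ell,
\]
as well as
\[
p_i=\frac1k\bigg(\ell\Big(1-\rho+\frac{N\rho}\gamma\Big)-\frac{s_i}2-\frac\beta{s_i}\bigg),\qquad\chi=\max_{\xi\in E\setminus\{0\}}\frac{|\xi|_a^2}{\sum_is_i\xi_i^2},
\]
where $\beta$ is the number for which $\sum_ip_i=N$. All these quantities depend on $\mu$ only through $\kappa$.

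\begin{theorem}[Risk parity]\label{thm:parity}
Assume \eqref{eqn:constcorr} and $\kappa>0$. Let either $\gamma>1$ and $I=\{1,\dots,N\}$, or $\gamma<1$ and $I=\{d-N+1,\dots,d\}$. Suppose that
\begin{equation}\label{eqn:region}
0<p_i<1\quad\text{and}\quad0<p_i+\frac{\uc\chi}{2k}(\theta_i-y_i^*)<1,\qquad i=1,\dots,d .
\end{equation}
Then, locally uniformly in $x$,
\[
\lim_{T\to\infty}\pi_i^T(x)=\pi_i^\infty(x):=\frac\ell{\gamma s_i}1_{\{\Rcal_i(x)\in I\}} .
\]
Moreover, using $\pi^\infty(X(\cdot))$ throughout costs at most a fixed multiple of the initial wealth. That is, for each $x$ there is a constant $C$ such that $\E[U(V^{Cw}_{\pi^\infty}(T))]\ge v(T,x,w)$ for all $T$ and $w$.
\end{theorem}

With equal volatilities and equal drifts above $r$, we have $p_i=N/d$ and $\theta=y^*$. So for every $d$, $N$ and $\gamma$, the hypotheses hold on a nonempty open set of drifts, volatilities and correlations.

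\begin{proof}
Let $|S|=N$. We have $(ay^*)_i=\ell s_i(1+(N-1)\rho)$. The matrix $a$ maps the vector $(\ell1_{\{i\in S\}}/s_i)_i$ to $(\ell s_i((1-\rho)1_{\{i\in S\}}+N\rho))_i$, which agrees with $ay^*$ on $S$. Hence
\[
(\Pi_Sy^*)_i=\frac\ell{s_i}1_{\{i\in S\}},\qquad|\Pi_Sy^*|_a^2=\ell^2N(1+(N-1)\rho),
\]
and $H_S(y^*)$ does not depend on $S$. Let $G$ be the diagonal matrix with entries $s_i$. The same formulas give
\begin{equation}\label{eqn:drift}
\nabla H_S(y^*)=\beta\one-kG(\one_S-p).
\end{equation}

Let $\Delta=\{\zeta\in[0,1]^d:\one^\top\zeta=N\}$ and $K=y^*+\varepsilon k(\Delta-p)$. By \eqref{eqn:region}, we can choose $\varepsilon$ slightly below $2/(\uc\chi)$ so that both $y^*$ and $\theta$ lie in the relative interior of $K$. We show that $K$ is confining.

Fix $z$, and write $S=S(z)$, $\xi=\widehat y(z)-y^*\in E$ and $\xi^S=\varepsilon k(\one_S-p)$. If $\gamma>1$, then $k>0$ and $S$ indexes the largest coordinates of $z$. If $\gamma<1$, then $k<0$ and $S$ indexes the smallest. In both cases $y^*+\xi^S$ maximizes $y^\top z$ over $K$. Together with the first-order condition for $\widehat y(z)$, this yields
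\[
\xi^\top G(\xi^S-\xi)\ge z^\top(\xi^S-\xi)\ge0 .
\]
By \eqref{eqn:drift}, $\nabla H_S(y^*)^\top\xi=-\varepsilon^{-1}\xi^\top G\xi^S\le-\varepsilon^{-1}|\xi|_G^2$. Using \eqref{eqn:expand}, we conclude that
\begin{equation}\label{eqn:gap}
H_S(\widehat y(z))-H_S(y^*)\le\nabla H_S(y^*)^\top\xi+\frac\uc2|\xi|_a^2\le-\Big(\frac1\varepsilon-\frac{\uc\chi}2\Big)|\xi|_G^2 .
\end{equation}
When $\widehat y(z)\in\partial K$, the vector $\xi$ is bounded away from zero. So \eqref{eqn:confining} holds, and Theorem~\ref{thm:turnpike} gives the limit of $\pi^T$.

For the last claim, use \eqref{eqn:M} with the solution $g=(y^*)^\top z+\lambda t$, for which $\widehat\pi=\pi^\infty$. Under the measure with density $M(T)/M(0)$, the process $Z$ has drift $\nabla H_{S(Z)}(y^*)$. It is therefore the diffusion $Y$ from the proof of Theorem~\ref{thm:turnpike}, started at $z=\log x$, and
\[
\E\big[U(V^w_{\pi^\infty}(T))\big]=U(w)e^{\Lambda T}\,\E\big[e^{(\theta-y^*)^\top(Y(T)-z)}\big].
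\]
Since $\uc\ge1$, the second inequality in \eqref{eqn:gap} shows that $L\psi+\frac12|\nabla\psi|_a^2\le-c+C1_B$ when $R$ is large. As in Step 2, $\sup_T\E[e^{\psi(Y(T))}]<\infty$. Both $(\theta-y^*)^\top z$ and $c|z_E|$ are at most $\psi(z)+C$. So the last expectation in the display is bounded above and, by Jensen's inequality, bounded away from zero. The same is true of $e^{-\Lambda T}|v(T,x,w)|$, and the claim follows from the homogeneity of $U$.
\end{proof}

\begin{eg}
Let $d=2N$, $\rho=0$, $\gamma=5$ and $I=\{1,\dots,N\}$. Half of the stocks have volatility $0.2$ and half have volatility $0.4$. Suppose that the mean of the Sharpe ratios $(\mu_i-r)/s_i$, weighted by $1/s_i$, is $0.3$. Then $\ell=0.3$, $k=0.24$, $\chi\le0.4$, and $p_i$ equals $2/3$ and $1/3$ in the two groups. For every $N$, condition \eqref{eqn:region} holds if the Sharpe ratios lie in $(0.14,0.38)$ in the first group and in $(0.14,0.62)$ in the second. The myopic weights of two stocks with the same volatility can thus differ by a factor of four, while their limiting weights are equal.
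\end{eg}

\subsection{Equal volatilities}
Now assume \eqref{eqn:constcorr} with $s_1=\dots=s_d=s$, and let $I$ and $\gamma\ne1$ be arbitrary. Label the stocks so that $\mu_1\ge\dots\ge\mu_d$; then $\theta$ is decreasing as well. We assume $\mu_1>\mu_d$, since otherwise $u=\theta^\top z+tH_I(\theta)$ and the myopic portfolio is optimal.

For a partition $\Pcal$ of $\{1,\dots,d\}$ into intervals, let $y^\Pcal$ be obtained from $y$ by replacing each coordinate with the average over its interval. With $\nu_I$ as in \eqref{eqn:nu}, put
\[
\Lambda_\Pcal=\nu_I(\mu^\Pcal)-\frac{|\mu-\mu^\Pcal|^2}{2s^2(1-\rho)},\qquad\Lambda=\max_\Pcal\Lambda_\Pcal .
\]
Let $K$ be the convex hull of the coordinate permutations $\theta_\tau$ of $\theta$. It contains every $\theta^\Pcal$, and it is a neighborhood of its barycenter $y^*=\frac\kappa d\one$ in $y^*+E$. We take $G$ to be the identity, so that $\widehat y$ is the Euclidean projection onto $K$.

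\begin{theorem}[Growth rate]\label{thm:rate}
Under the assumptions of this subsection, for each $(x,w)$ there is a constant $C$ such that
\[
-C\le\log|v(T,x,w)|-\Lambda T\le C\sqrt T,\qquad T\ge1 .
\]
The following portfolios attain this rate, in the sense that $\frac1T\log|\E[U(V^w_\pi(T))]|\to\Lambda$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For $\gamma>1$: $\pi(t)=\frac1\gamma\Pi_{S(X(t))}\,\widehat y\big(T^{-1/2}\log X(t)\big)$.
\item For $\gamma<1$: the portfolio that holds the constant weights $\frac1\gamma a_I^{-1}(\mu_I^\Pcal-r\one)$ in the ranks of $I$, where $\Pcal$ is any maximizing partition.
\end{enumerate}
\end{theorem}

The proof uses a known fact about majorization, whose continuous version is in \cite{KMS}. Let $K^\downarrow$ be the set of $y\in\R^d$ with $y_1\ge\dots\ge y_d$ and $\sum_{i\le j}y_i\le\sum_{i\le j}\theta_i$ for all $j$, with equality at $j=d$.

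\begin{lem}\label{lem:vertices}
Every point of $K^\downarrow$ is a convex combination of the vectors $\theta^\Pcal$.
\end{lem}
\begin{proof}
Let $y$ be an extreme point of the polytope $K^\downarrow$. The partial sums $\Sigma(j)=\sum_{i\le j}y_i$ and $\Theta(j)=\sum_{i\le j}\theta_i$ are concave on $\{0,\dots,d\}$. Call $j$ a node if $j\in\{0,d\}$ or $y_j>y_{j+1}$. Suppose that $\Sigma(j)<\Theta(j)$ at a node $j$, and let $j^-<j<j^+$ be the adjacent nodes. Between nodes $\Theta-\Sigma$ is concave and nonnegative, so it is positive strictly between $j^-$ and $j^+$. We can then add to $\Sigma$ a small multiple, of either sign, of the tent function on $[j^-,j^+]$ with peak at $j$, without leaving $K^\downarrow$. This contradicts extremality. So $\Sigma=\Theta$ at every node, which means that $y=\theta^\Pcal$ for the partition defined by the nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
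The matrix $a$ commutes with permutations and acts on $E$ as multiplication by $s^2(1-\rho)$. Also, $\theta-\theta^\Pcal$ lies in $E$ and is orthogonal to $\theta^\Pcal$. Hence $a\theta^\Pcal=\mu^\Pcal-r\one$ and $|\theta|_a^2-|\theta^\Pcal|_a^2=|\mu-\mu^\Pcal|^2/(s^2(1-\rho))$, so that
\begin{equation}\label{eqn:LambdaP}
\Lambda_\Pcal=(1-\gamma)r+H_I(\theta^\Pcal)-H_\emptyset(\theta).
\end{equation}
Put $\lambda^\sharp=\max_\Pcal H_I(\theta^\Pcal)$. As $\nabla u$ is bounded, the first claim reduces to $-C\le u(T,0)-\lambda^\sharp T\le C\sqrt T$.

\emph{Upper bound.} If $z_i\ge z_j$, then $\widehat y_i(z)\ge\widehat y_j(z)$. Otherwise, exchanging these two coordinates would give another point of $K$ at least as close to $z$. By symmetry, convexity of $H_I$ and Lemma~\ref{lem:vertices},
\begin{equation}\label{eqn:sorted}
\widehat y(z)_{()}\in K^\downarrow\qquad\text{and}\qquad H_{S(z)}(\widehat y(z))=H_I(\widehat y(z)_{()})\le\lambda^\sharp .
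\end{equation}
By \eqref{eqn:Psi}, $g=\Psi_R+CR+(\lambda^\sharp+C/R)t$ is therefore a supersolution with $g(0,z)\ge\theta^\top z$. So $u\le g$, and $R=\sqrt T$ gives the upper bound.

For this $g$, the portfolio $\widehat\pi$ in \eqref{eqn:M} is the one in (i), and $M$ is a supermartingale. Thus
\[
\E[\overline V_{\widehat\pi}(T)^{1-\gamma}]\le\E[M(T)]\le M(0)\le\exp\big((\lambda^\sharp-H_\emptyset(\theta))T+C\sqrt T\big).
\]
For $\gamma>1$ we also have $|\E[U(V^w_{\widehat\pi}(T))]|\ge|v(T,x,w)|$, so (i) will follow from the lower bound.

\emph{Lower bound.} Let $u_\tau$ solve \eqref{eqn:HJB} with $\theta_\tau$ in place of $\theta$. By symmetry and uniqueness, $u_\tau(T,0)=u(T,0)$. The soft maximum $\bar g$ of these $d!$ functions is a supersolution by Lemma~\ref{lem:comparison}(iii). Let $\Pcal$ be maximizing and set $f(z)=(\theta^\Pcal)^\top z_{()}$. This function is convex because $\theta^\Pcal$ is decreasing, and $H_{S(z)}(\nabla f(z))=\lambda^\sharp$ almost everywhere. Since every permutation of $\theta^\Pcal$ lies in $K$, we have $f(z)\le\max_\tau\theta_\tau^\top z\le\bar g(0,z)$. Lemma~\ref{lem:comparison}(ii) now gives
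\[
\lambda^\sharp T\le\bar g(T,0)=u(T,0)+\lc^{-1}\log d! .
\]

\emph{Proof of (ii).} The portfolio in (ii) is $\pi=\frac1\gamma\Pi_{S(Z)}\nabla f(Z)$. Write $J(T,z)=\E[\overline V_\pi(T)^{1-\gamma}\,|\,Z(0)=z]$ and $\lambda'=\lambda^\sharp-H_\emptyset(\theta)$. Repeat the computation of \eqref{eqn:M} with $g=f+\lambda^\sharp t$, treating $f$ as in Lemma~\ref{lem:comparison}(ii). It shows that $M$ is a positive martingale times a nondecreasing process starting at one. Hence, for $|z|\le1$,
\[
ce^{\lambda'T}\le M(0)\le\E[M(T)]\le\sum_\tau\E\big[\overline V_\pi(T)^{1-\gamma}e^{(\theta_\tau-\theta)^\top Z(T)}\big].
\]
Because $H_\emptyset(\theta_\tau)=H_\emptyset(\theta)$, the variable $e^{(\theta_\tau-\theta)^\top(Z(T)-z)}$ is the Girsanov density that changes $\theta$ into $\theta_\tau$. The wealth of $\pi$ is unaffected by relabeling the stocks. So the sum is at most $C\sum_\tau J(T,z_\tau)$, where $z_\tau$ runs over the permutations of $z$.

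It follows that $J(T,\cdot)\ge ce^{\lambda'T}$ on a subset $A_T$ of the unit ball that has at least $1/d!$ of its volume. For any fixed starting point $z$, the Markov property and the Cauchy--Schwarz inequality give
\[
J(T+1,z)\ge ce^{\lambda'T}\,\E\big[\overline V_\pi(1)^{1-\gamma}1_{\{Z(1)\in A_T\}}\big]\ge ce^{\lambda'T}\,\frac{\mathbb P(Z(1)\in A_T)^2}{\E[\overline V_\pi(1)^{\gamma-1}]} .
\]
The last fraction is bounded away from zero in $T$, since $Z(1)$ is a nondegenerate Gaussian vector. Together with the upper bound on $v$, this proves (ii).
\end{proof}

In this setting the sufficient condition \eqref{eqn:region} can be replaced by one that is sharp up to ties. Let $\Pcal_0$ be the partition consisting of one interval, and let $\bar\mu=\frac1d\sum_i\mu_i$.

\begin{theorem}[Equal weights]\label{thm:equal}
Under the assumptions of this subsection, if $\Lambda_{\Pcal_0}>\Lambda_\Pcal$ for all $\Pcal\ne\Pcal_0$, then
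\begin{equation}\label{eqn:equal}
\lim_{T\to\infty}\pi_i^T(x)=\frac{\bar\mu-r}{\gamma s^2(1+(N-1)\rho)}1_{\{\Rcal_i(x)\in I\}}\qquad\text{for all $i$ and $x$.}
\end{equation}
Conversely, \eqref{eqn:equal} implies that $\Lambda_{\Pcal_0}\ge\Lambda_\Pcal$ for all $\Pcal$.
\end{theorem}
\begin{proof}
Note that $\theta^{\Pcal_0}=y^*$, that $H_S(y^*)=H_I(y^*)$ whenever $|S|=N$, and that the limit in \eqref{eqn:equal} is $\frac1\gamma\Pi_{S(x)}y^*$. If $\Pcal_0$ is the only maximizer, then \eqref{eqn:LambdaP}, Lemma~\ref{lem:vertices} and convexity give $H_I<H_I(y^*)$ on $K^\downarrow\setminus\{y^*\}$. When $\widehat y(z)\in\partial K$, the point $\widehat y(z)_{()}$ stays away from $y^*$. By \eqref{eqn:sorted} and compactness, $K$ is confining, and Theorem~\ref{thm:turnpike} gives \eqref{eqn:equal}.

Conversely, assume \eqref{eqn:equal} and set $D=u-(y^*)^\top z$. Since $\nabla D\in E$, we have $a\nabla D=s^2(1-\rho)\nabla D$. So \eqref{eqn:equal} says that $\partial_iD(T,z)\to0$ whenever $\Rcal_i(z)\in I$. By Proposition~\ref{prop:existence}, every sequence $T_n\to\infty$ has a subsequence along which $D(T_n,\cdot)-D(T_n,0)$ converges in $C^1_{\rm loc}$, say to $f$. Call a rank $n$ null if $\partial_if(z)=0$ whenever $z$ has distinct coordinates and $\Rcal_i(z)=n$. All ranks in $I$ are null.

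We claim that a rank adjacent to a null rank $n$ is null. Let $z$ have distinct coordinates, with $\Rcal_i(z)=n$ and $\Rcal_j(z)=n\pm1$. On the open convex set of points ordered like $z$, the function $f$ does not depend on $z_i$, and so neither does $\partial_jf$. Move $z_i$ until it reaches $z_j$. Just beyond that point, $j$ has rank $n$ and $\partial_jf$ vanishes. By continuity, $\partial_jf(z)=0$, as claimed.

Thus all ranks are null and $\nabla f=0$, so $\nabla D(T,\cdot)\to0$ locally uniformly. Testing \eqref{eqn:HJB} against a smooth compactly supported probability density $\zeta$ gives
\[
\frac d{dt}\int u\,\zeta\,dz=-\frac12\int\nabla D^\top a\nabla\zeta\,dz+\int H_{S(z)}(y^*+\nabla D)\,\zeta\,dz\longrightarrow H_I(y^*).
\]
Hence $u(T,0)/T\to H_I(y^*)$. By Theorem~\ref{thm:rate} this limit is $\lambda^\sharp$, so $\Pcal_0$ is a maximizer.
\end{proof}

\begin{eg}
Take two independent stocks with the same volatility and Sharpe ratios $m\pm\delta$, where $\delta>0$. Only the larger stock may be held. The two values of $\Lambda_\Pcal-(1-\gamma)r$ are $\frac q2(m+\delta)^2$ and $\frac q2m^2-\delta^2$. So \eqref{eqn:equal} holds if
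\[
\delta<2m\,\frac{\gamma-1}{\gamma+1},
\]
and fails if the reverse strict inequality holds. For $\gamma=5$, the Sharpe ratios $0.45$ and $-0.05$ satisfy this condition. In the limit, the investor takes the same long position in whichever stock is larger, even when it is the one she knows to have a negative risk premium.
\end{eg}

\subsection{General covariance matrices}
Constant correlation makes the limit in Theorem~\ref{thm:parity} explicit, but the disappearance of the drifts does not require it.

\begin{cor}\label{cor:robust}
Fix $r$, $\gamma$ and $I$. Every pair $(\mu,a)$ satisfying the hypotheses of Theorem~\ref{thm:parity} has a neighborhood, among all drift vectors and all positive definite matrices, on which $\lim_{T\to\infty}\pi^T$ exists and depends only on $a$ and $\kappa$.
\end{cor}
\begin{proof}
Keep $K$, $y^*$ and $G$ as in the proof of Theorem~\ref{thm:parity}. The map $\widehat y$ does not involve $a$, and translating $K$ and $y^*$ by $t\one$ translates $\widehat y$ by $t\one$. Since $H_S(y)$ is continuous in $(a,y)$, the strict inequality \eqref{eqn:confining} shows that $K+t\one$ is confining for all small $|t|$ and all nearby covariance matrices. These translates cover a neighborhood of $\theta$, and the translate containing a given vector is determined by the sum of its coordinates. Now apply Theorem~\ref{thm:turnpike}.
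\end{proof}

Finally, the general problem is intractable in the computational sense. The investor has no control over which stocks are available. Nevertheless her growth rate can encode a subset selection problem, of the kind known to be hard in sparse regression \cite{Natarajan}.

\begin{prop}\label{prop:NP}
Fix a rational $\gamma\ne1$, and let $r=0$ and $\mu=\one$. Let $I$ consist of the top $N$ ranks if $\gamma<1$ and of the bottom $N$ ranks if $\gamma>1$. There is a family of rational covariance matrices for which $\Lambda=\lim_{T\to\infty}\frac1T\log|v(T,x,w)|$ exists, and on which it is NP-hard to decide, given $a$, $N$ and a rational $\Lambda_0$, whether $\Lambda\ge\Lambda_0$.
\end{prop}
\begin{proof}
Let $A$ be the adjacency matrix of a graph on $d$ vertices, and let $e(S)$ be the number of edges inside $S$. Put $\varepsilon=1/(4d^3)$ and $a={\rm Id}-{\rm sign}(q)\,\varepsilon A$. In the Neumann series for $\one^\top a_S^{-1}\one$, the terms of order at least two contribute at most $2d(\varepsilon d)^2=\varepsilon/2$ in absolute value. Therefore
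\begin{equation}\label{eqn:clique}
H_S(\theta)-H_\emptyset(\theta)=\tfrac q2\one^\top a_S^{-1}\one=\tfrac q2N+|q|\varepsilon\big(e(S)+\delta_S\big),\qquad|\delta_S|\le\tfrac14 .
\end{equation}
Let $S^*$ maximize this expression and let $h=u-\theta^\top z$. By \eqref{eqn:hbounds}, $h(T,0)\le TH_{S^*}(\theta)$.

For the reverse bound, consider $b=\nabla H_{S^*}(\theta)=\frac12\one+qa\Pi_{S^*}\theta$. The coordinates of $a\Pi_{S^*}\theta$ equal one on $S^*$ and are at most $2\varepsilon d<1$ elsewhere. So $S^*$ indexes the $N$ strictly largest coordinates of $b$ if $q>0$, and the $N$ strictly smallest if $q<0$. For $Y(t)=bt+\sigma W(t)$, the probability that $S(Y(t))\ne S^*$ therefore decays exponentially in $t$. By convexity of $H_{S^*}$ and boundedness of $\nabla u$,
\[
H_{S(z)}(\nabla u)\ge H_{S^*}(\theta)+b^\top\nabla h-C1_{\{S(z)\ne S^*\}} .
\]
It\^o's formula for $h(T-t,Y(t))$ now gives $h(T,0)\ge TH_{S^*}(\theta)-C$.

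Hence $\Lambda$ exists and is the maximum of \eqref{eqn:clique} over $S$. The graph has a clique of size $N$ if and only if $\Lambda\ge\frac q2N+|q|\varepsilon\big(\binom N2-\frac12\big)$, and the clique problem is NP-complete \cite{Karp}.
\end{proof}

\begin{remark}
We have not estimated the speed at which $\pi^T$ converges, so the results do not say how long the horizon must be. With equal volatilities and a maximizing partition into several intervals, Theorem~\ref{thm:rate} gives the growth rate and a portfolio attaining it, but the limit of $\pi^T$ remains open.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{CI} E.~Chasseigne and N.~Ichihara. Ergodic problems for viscous Hamilton--Jacobi equations with inward drift. \emph{SIAM J. Control Optim.}, 57, 2019.
\bibitem{DGU} V.~DeMiguel, L.~Garlappi, and R.~Uppal. Optimal versus naive diversification: How inefficient is the $1/N$ portfolio strategy? \emph{Rev. Financ. Stud.}, 22, 2009.
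\bibitem{Fernholz} E.~R. Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.
\bibitem{GKRX} P.~Guasoni, C.~Kardaras, S.~Robertson, and H.~Xing. Abstract, classic, and explicit turnpikes. \emph{Finance Stoch.}, 18, 2014.
\bibitem{GR} P.~Guasoni and S.~Robertson. Portfolios and risk premia for the long run. \emph{Ann. Appl. Probab.}, 22, 2012.
\bibitem{HS} J.~Hofbauer and W.~H. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica}, 70, 2002.
\bibitem{HIM} Y.~Hu, P.~Imkeller, and M.~M\"uller. Utility maximization in incomplete markets. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem{IPBKF} T.~Ichiba, V.~Papathanakos, A.~Banner, I.~Karatzas, and R.~Fernholz. Hybrid Atlas models. \emph{Ann. Appl. Probab.}, 21, 2011.
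\bibitem{IS} N.~Ichihara and S.-J. Sheu. Large time behavior of solutions of Hamilton--Jacobi--Bellman equations with quadratic nonlinearity in gradients. \emph{SIAM J. Math. Anal.}, 45, 2013.
\bibitem{Itkin} D.~Itkin. Consumption-investment problem in rank-based models. arXiv:2510.20763, 2025.
\bibitem{IL} D.~Itkin and M.~Larsson. Open markets and hybrid Jacobi processes. \emph{Ann. Appl. Probab.}, 34, 2024.
\bibitem{KK} I.~Karatzas and D.~Kim. Open markets. \emph{Math. Finance}, 31, 2021.
\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}. Plenum, 1972.
\bibitem{KMS} A.~Kleiner, B.~Moldovanu, and P.~Strack. Extreme points and majorization: Economic applications. \emph{Econometrica}, 89, 2021.
\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva. \emph{Linear and Quasilinear Equations of Parabolic Type}. American Mathematical Society, 1968.
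\bibitem{MRT} S.~Maillard, T.~Roncalli, and J.~Te\"{\i}letche. The properties of equally weighted risk contribution portfolios. \emph{J. Portfolio Manag.}, 36, 2010.
\bibitem{Merton} R.~C. Merton. Lifetime portfolio selection under uncertainty: The continuous-time case. \emph{Rev. Econ. Stat.}, 51, 1969.
\bibitem{Natarajan} B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24, 1995.
\bibitem{PPW} G.~C. Pflug, A.~Pichler, and D.~Wozabal. The $1/N$ investment strategy is optimal under high model ambiguity. \emph{J. Bank. Finance}, 36, 2012.
\bibitem{RX} S.~Robertson and H.~Xing. Large time behavior of solutions to semilinear equations with quadratic growth in the gradient. \emph{SIAM J. Control Optim.}, 53, 2015.
\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\end{thebibliography}

\end{document}
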